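\documentclass[12pt,reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf Weighted allocations, the distribution of a single rank, and asymptotic normality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Empirical weighted capital allocations are linear combinations of concomitants. Gribkova and Zitikis (2017) derived their asymptotic normality from the limit theory of $L$-statistics. We give a short direct proof, based on two binomial moments and the classical central limit theorem. The original statement omits a growth bound on the regression function that its proof uses, and we show by a counterexample that the statement is false without such a condition. We prove the theorem with that bound restored. In fact, a weaker integral condition suffices, and it yields a linear representation of the estimator whose remainder vanishes in mean.

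\medskip

\noindent
{\it Key words and phrases:} weighted allocation, concomitant, rank, asymptotic normality, linear representation.

\medskip

\noindent
{\it 2020 MSC:} Primary: 62G20, 62G30; Secondary: 60F05, 62P05.
\end{abstract}

\section{Introduction}
\label{intro}

Weighted allocation rules divide the capital of a company among its business lines, and they include the rules induced by the tail conditional expectation and by the proportional hazards transform (e.g., Furman and Zitikis, 2008; and references therein). Non-parametric inference for these rules was developed by Gribkova and Zitikis (2017), whose main result, Theorem~2.6, is a central limit theorem that allows unbounded and discontinuous weights. The purpose of this paper is to prove that result by elementary means.

Let $X$ be the risk of a business line, and let $Y$ be the risk of the company, with a continuous cumulative distribution function $F_Y$. Then $U:=F_Y(Y)$ is uniform on $(0,1)$. Given a weight function $w:(0,1)\to\mathbb{R}$ whose integral is finite and non-zero, the weighted allocation is
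\[
\Pi_w=\frac{\Delta_w}{\int_0^1w(u)\,\dd u},\qquad \Delta_w=\E[Xw(U)].
\]
From independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, it is estimated by
\[
\widehat\Pi_w=\frac{\widehat\Delta_w}{\int_0^1w(u)\,\dd u},\qquad
\widehat\Delta_w=\frac1n\sum_{k=1}^nX_kw(\widehat U_k),
\]
where $(n+1)\widehat U_k$ is the rank of $Y_k$ among $Y_1,\dots,Y_n$. Almost surely, this is also the rank of $U_k:=F_Y(Y_k)$ among $U_1,\dots,U_n$.

Following Yang (1981), Gribkova and Zitikis (2017) split $\widehat\Delta_w$ into a residual part and a regression part. For the first part they verify a conditional Lindeberg condition, using a lemma of Bhattacharya (1974) and the strong law of van Zwet (1980). For the second they invoke Shorack's (1972) central limit theorem for $L$-statistics, which rests on weighted convergence of empirical processes. They join the two limits by a theorem of Yang (1981), and then correct the centering by a separate calculation.

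The shortest route known to us comes from the literature on rank-weighted treatment effects (Yadlowsky et al., 2021, Theorem~4; Guan, 2026, Lemma~3.2), where the residual part is linearized directly. The regression part, however, is still handed over to the theory of $L$-statistics. These results also restrict the variation of the regression function near the endpoints, which we do not.

Our proof needs no theory of $L$-statistics, concomitants, or empirical processes. Its main point is that \emph{the tails require no cancellation}. Given $U_k$, the rank of $U_k$ is a shifted binomial variable, and two of its moments bound the mean of $|w(\widehat U_k)-w(U_k)|$ at the rate $n^{-1/2}$. The triangle inequality then removes the tails of the regression function, bias included, uniformly in $n$. What remains is a mixture of indicators, and for an indicator the statistic is a function of one binomial count.

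The other ingredients are classical. We keep Yang's (1981) split. Replacing ranks by uniform variables in mean square goes back to H\'ajek (1961), and passing from a convenient class of functions to a larger one by a bound that is uniform in $n$ is the strategy of H\'ajek (1968). Our integration by parts is the standard one for $L$-statistics (e.g., Boos, 1979). Controlling tails through growth bounds on $w$ and $w'$ is in the tradition of Chernoff and Savage (1958) and Ruymgaart et al. (1972).

Section~\ref{results} states the results, including a necessary correction to the original statement, and Section~\ref{proofs} proves them. We write $\|\cdot\|_p$ for the norm of $L_p=L_p(0,1)$ and $\stackrel{law}{\to}$ for convergence in distribution. The letter $c$ stands for positive finite constants, not necessarily equal, that depend neither on $n$ nor on the arguments of the functions being estimated.

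\section{Main results}
\label{results}

We work with the quantile regression and conditional variance functions
\[
g(t)=\E[X\mid Y=F_Y^{-1}(t)],\qquad v^2(t)=\mathbf{Var}[X\mid Y=F_Y^{-1}(t)].
\]
Since $Y=F_Y^{-1}(U)$ almost surely, these are the mean and the variance of $X$ given $U=t$. For $\kappa_1,\kappa_2\in[0,1)$ and $\varepsilon\in(0,1/2)$, put
\[
\rho(t)=t^{-\kappa_1/2}(1-t)^{-\kappa_2/2},\quad q(t)=\sqrt{t(1-t)},\quad
\Theta_\varepsilon=(0,\varepsilon)\cup(1-\varepsilon,1).
\]
The following conditions are those of Gribkova and Zitikis (2017).
\begin{enumerate}[{\rm (i)}]
\item There are points $0=t_0<t_1<\dots<t_m<t_{m+1}=1$ and $r>1/2$ such that $w$ is H\"older continuous of order $r$ on $(t_{i-1},t_i)\cap(a,1-a)$ for all $i$ and all $a>0$.
\item For some $\varepsilon$, $\kappa_1$ and $\kappa_2$ as above, $w$ is differentiable on $\Theta_\varepsilon$ and satisfies $|w|\le c\rho$ and $|w'|\le c\rho/q^2$ there.
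\item The function $g$ has bounded variation on compact subintervals of $(0,1)$ and is continuous at $t_1,\dots,t_m$.
\end{enumerate}
We decrease $\varepsilon$, if necessary, so that $\Theta_\varepsilon$ contains no $t_i$. We also take $g$ right-continuous, which changes at most countably many of its values and affects none of our hypotheses.

The asymptotic variance is $\sigma^2=(\sigma_1^2+\sigma_2^2)/(\int_0^1w(u)\,\dd u)^2$, where
\[
\sigma_1^2=\int_0^1v^2(t)w^2(t)\,\dd t,\qquad \sigma_2^2=\lim_{a\downarrow0}\sigma_2^2(a),
\]
and
\[
\sigma_2^2(a)=\iint_{(a,1-a]^2}w(s)w(t)\big(\min\{s,t\}-st\big)\,\dd g(s)\,\dd g(t).
\]
Thus $\sigma_2^2$ equals the Lebesgue--Stieltjes integral over $(0,1)^2$ whenever that integral exists.

\begin{theorem}\label{th-clt}
Let $\E[X^2]<\infty$, and let conditions {\rm (i)--(iii)} hold. Suppose that, for some $\delta>0$ and all $t\in\Theta_\varepsilon$,
\begin{align}
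v^2(t)&\le c\,t^{-1+\kappa_1+\delta}(1-t)^{-1+\kappa_2+\delta},\label{v-bound}\\
g^2(t)&\le c\,t^{-1+\kappa_1+\delta}(1-t)^{-1+\kappa_2+\delta}.\label{g-bound}
\end{align}
Then $\sigma^2$ exists and is finite, and, when $n\to\infty$,
\begin{equation}\label{clt}
n^{1/2}(\widehat\Pi_w-\Pi_w)\stackrel{law}{\to}\mathcal N(0,\sigma^2).
\end{equation}
\end{theorem}

This is Theorem~2.6 of Gribkova and Zitikis (2017), with one difference: bound \eqref{g-bound} is missing from their statement. Their proof does use it, in the estimate of their quantity (3.30) and in the display that follows, where $|g(t)|$ is replaced by $t^{-1/2+\kappa_1/2+\delta/2}$. Theorem~\ref{th-counter} below shows that the statement as printed is false, so a condition of this kind cannot be avoided.

We deduce Theorem~\ref{th-clt} from a result with weaker hypotheses and a stronger conclusion. Write $e_k=X_k-g(U_k)$ for the residuals, and let
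\[
b(a)=q(a)\big(|g(a)w(a)|+|g(1-a)w(1-a)|\big).
\]

\begin{theorem}\label{th-lin}
Let conditions {\rm (i)--(iii)} hold, and suppose that
\begin{equation}\label{int-cond}
\int_0^1\Big(v^2\rho^2+g^2w^2+\frac{|g|\rho}{q}\Big)\,\dd t<\infty .
\end{equation}
Then there is $\psi\in L_2$ with $\int_0^1\psi\,\dd t=0$ such that, when $n\to\infty$,
\begin{equation}\label{linear}
\E\bigg|n^{1/2}(\widehat\Delta_w-\Delta_w)-n^{-1/2}\sum_{k=1}^n\big(e_kw(U_k)+\psi(U_k)\big)\bigg|\to0 .
\end{equation}
Statement \eqref{clt} holds with $\|\psi\|_2^2$ in place of $\sigma_2^2$. Moreover, there are sequences $a\downarrow0$ along which $b(a)\to0$, and $\sigma_2^2(a)\to\|\psi\|_2^2$ along each of them. In particular, $\|\psi\|_2^2=\sigma_2^2$ whenever $\sigma_2^2$ exists.
\end{theorem}

When $Y=X$, we have $v=0$ and $g=F_X^{-1}$ almost everywhere, and the two theorems give the asymptotic normality of empirical weighted premiums.

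For the usual bounded weights, nothing has to be added to the original hypotheses. The next theorem covers $w(t)=\one\{t>p\}$ for $0<p<1$, which gives the tail conditional expectation, and the $S$-Gini weights $w(t)=\nu(1-t)^{\nu-1}$ for $\nu\ge1$.

\begin{theorem}\label{th-bdd}
Let $\E[X^2]<\infty$, and let conditions {\rm (i)--(iii)} hold. If $|w'(t)|\le c\,(t(1-t))^{\eta-1}$ on $\Theta_\varepsilon$ for some $\eta>0$, then the conclusions of Theorem~\ref{th-lin} hold without assuming \eqref{int-cond}.
\end{theorem}

In general, however, neither bound \eqref{g-bound} nor the last term in \eqref{int-cond} can be dropped, even when $w$ is bounded and $\sigma^2$ is finite.

\begin{theorem}\label{th-counter}
There are a weight function $w\ge0$ and a pair $(X,Y)$ with $\E[X^2]<\infty$ such that conditions {\rm (i)--(iii)} and bound \eqref{v-bound} hold with $\kappa_1=\kappa_2=0$, the variance $\sigma^2$ is finite, and the sequence $n^{1/2}(\widehat\Pi_w-\Pi_w)$ is not tight.
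\end{theorem}

\section{Proofs}
\label{proofs}

\paragraph{Proof of Theorem~\ref{th-clt}.}

On $\Theta_\varepsilon$, bounds \eqref{v-bound} and \eqref{g-bound} say that $v\rho$ and $|g|\rho$ are at most $cq^{\delta-1}$. Hence the integrand in \eqref{int-cond} is at most $cq^{\delta-2}$ there, which is integrable. Outside $\Theta_\varepsilon$ it is integrable because $\E[X^2]<\infty$. Finally, $b(a)\le cq^\delta(a)\to0$ when $a\downarrow0$. Theorem~\ref{th-lin} now gives all the assertions. \qed

\paragraph{Proof of Theorem~\ref{th-lin}.}

By condition (i), $w$ is bounded on compact subintervals of $(0,1)$, and so $|w|\le c\rho$ on all of $(0,1)$. Put $D_k=w(\widehat U_k)-w(U_k)$, and let $\E_t$ denote expectation given $U_1=t$.

\begin{lemma}\label{lem}
\begin{enumerate}[{\rm (a)}]
\item For all $n$ and $t$, we have $\E_t[D_1^2]\le c\rho^2(t)$. If $w$ is continuous at $t$, then $\E_t[D_1^2]\to0$ when $n\to\infty$.
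\item For all $n$ and all $t\in\Theta_{\varepsilon/2}$, we have $n^{1/2}\,\E_t|D_1|\le c\rho(t)/q(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $U_1=t$, we have $S:=\widehat U_1=(1+B)/(n+1)$, where $B$ is binomial with parameters $n-1$ and $t$. Therefore
\begin{equation}\label{mom1}
\E_t[(S-t)^2]=\frac{(n-1)q^2(t)+(1-2t)^2}{(n+1)^2}\le\frac{q^2(t)}n+\frac1{n^2}.
\end{equation}
The identity $\binom{n-1}{j}/(j+1)=\binom{n}{j+1}/n$ gives
\[
\E_t[t/S]=\frac{n+1}{n}\big(1-(1-t)^n\big)\le2,
\]
and by symmetry $\E_t[(1-t)/(1-S)]\le2$.

Choose $p>2$ with $p\kappa_1,p\kappa_2\le2$. One of the ratios $t/S$ and $(1-t)/(1-S)$ is at most $1$ and the other is at least $1$, so $\rho^p(S)/\rho^p(t)$ does not exceed the larger of them. Hence
\begin{equation}\label{mom2}
\E_t[\rho^p(S)]\le4\rho^p(t).
\end{equation}
Since $|D_1|\le c(\rho(S)+\rho(t))$, this gives the bound in (a) and shows that $D_1^2$ is uniformly integrable under $\E_t$. By \eqref{mom1}, $S\to t$ in probability, and (a) follows.

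For (b), put $Z=|S-t|/q^2(t)$. We claim that
\begin{equation}\label{mvt}
|D_1|\le c\big(\rho(S)+\rho(t)\big)\min\{1,Z\}.
\end{equation}
This is clear when $Z>1/2$. When $Z\le1/2$, every $u$ between $S$ and $t$ has both $u/t$ and $(1-u)/(1-t)$ in $[1/2,3/2]$. Thus $u\in\Theta_\varepsilon$ and $|w'(u)|\le c\rho(t)/q^2(t)$, and \eqref{mvt} follows from the mean value theorem. With $x=1/(nq^2(t))$, bound \eqref{mom1} reads $\E_t[Z^2]\le x+x^2$, and so
\[
\E_t[\min\{1,Z^2\}]\le\min\{1,x+x^2\}\le2x .
\]
The Cauchy--Schwarz inequality and \eqref{mom2} now turn \eqref{mvt} into $\E_t|D_1|\le c\rho(t)x^{1/2}$, which is (b).
\end{proof}

For functions $f$ on $(0,1)$, define the linear maps
\begin{align*}
L_n(f)&=n^{1/2}\bigg(\frac1n\sum_{k=1}^nf(U_k)w(\widehat U_k)-\int_0^1fw\,\dd t\bigg),\\
M_n(f)&=n^{-1/2}\sum_{k=1}^nf(U_k).
\end{align*}
Since $\Delta_w=\int_0^1gw\,\dd t$, we have
\begin{equation}\label{split}
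n^{1/2}(\widehat\Delta_w-\Delta_w)=n^{-1/2}\sum_{k=1}^ne_kw(U_k)+n^{-1/2}\sum_{k=1}^ne_kD_k+L_n(g).
\end{equation}
Part 1 shows that the middle term is negligible. Parts 2--4 linearize $L_n(g)$ by means of the truncations $g_a=g\one_{[a,1-a)}$, where $0<a<\varepsilon/2$.

\paragraph{\it Part 1: the residuals.}

Given $U_1,\dots,U_n$, the $D_k$ are constants, and the $e_k$ are independent with means $0$ and variances $v^2(U_k)$. Hence
\begin{equation}\label{resid}
\E\bigg[\Big(n^{-1/2}\sum_{k=1}^ne_kD_k\Big)^2\bigg]=\int_0^1v^2(t)\,\E_t[D_1^2]\,\dd t\to0
\end{equation}
by Lemma~\ref{lem}(a), condition \eqref{int-cond}, and dominated convergence.

\paragraph{\it Part 2: the tails.}

The function $f=g-g_a$ vanishes outside $\Theta_{\varepsilon/2}$, and
\[
L_n(f)=M_n\Big(fw-\int_0^1fw\,\dd t\Big)+n^{-1/2}\sum_{k=1}^nf(U_k)D_k .
\]
We bound the absolute mean of the first term by its standard deviation, and we apply Lemma~\ref{lem}(b) to each summand of the second. This gives
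\begin{equation}\label{tail}
\tau(a):=\sup_n\E|L_n(g-g_a)|\le\|(g-g_a)w\|_2+c\int_0^1|g-g_a|\,\frac{\rho}{q}\,\dd t,
\end{equation}
with $c$ not depending on $a$. By \eqref{int-cond}, $\tau(a)\to0$ when $a\downarrow0$.

\paragraph{\it Part 3: the middle.}

In this part $a$ is fixed, and constants may depend on it. The finite signed measure $\dd g_a$ is carried by $[a,1-a]$, has total mass $0$, and has no atoms at $t_1,\dots,t_m$. Put
\[
\phi_t(u)=t-\one\{u<t\},\qquad \psi_a(u)=\int\phi_t(u)w(t)\,\dd g_a(t).
\]
The function $\psi_a$ is bounded and has integral $0$. We show that
\begin{equation}\label{middle}
\E|L_n(g_a)-M_n(\psi_a)|\to0 .
\end{equation}

Let $G_n(t)=n^{-1}\sum_{k=1}^n\one\{U_k<t\}$ and $w_n(u)=w(\lceil nu\rceil/(n+1))$. The observations below $t$ have the ranks $1,\dots,nG_n(t)$, and so
\[
\frac1n\sum_{k=1}^n\one\{U_k<t\}w(\widehat U_k)=\int_0^{G_n(t)}w_n(u)\,\dd u .
\]
Since $g_a(u)=-\int\one\{u<t\}\,\dd g_a(t)$, it follows that
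\begin{align*}
L_n(g_a)&=-n^{1/2}\int\bigg(\int_0^{G_n(t)}w_n(u)\,\dd u-\int_0^tw(u)\,\dd u\bigg)\dd g_a(t),\\
M_n(\psi_a)&=-n^{1/2}\int\big(G_n(t)-t\big)w(t)\,\dd g_a(t).
\end{align*}
Constants integrate to $0$ against $\dd g_a$, and therefore $M_n(\psi_a)-L_n(g_a)=\int R_n\,\dd g_a$, where
\[
R_n(t)=n^{1/2}\int_a^t\big(w_n(u)-w(u)\big)\,\dd u+n^{1/2}\int_t^{G_n(t)}\big(w_n(u)-w(t)\big)\,\dd u .
\]

Take $t\in[a,1-a]$, $0<\gamma<a/4$, and $n>1/\gamma$. The point $\lceil nu\rceil/(n+1)$ is within $1/n$ of $u$. By condition (i), the first integrand is thus bounded, and it is at most $cn^{-r}$ in absolute value unless $u$ is within $1/n$ of some $t_i$. Hence the first integral is at most $c(n^{-r}+n^{-1})$ in absolute value.

If $|G_n(t)-t|\le\gamma$, then the absolute value of the second integral is at most $\omega_\gamma(t)|G_n(t)-t|$, where
\[
\omega_\gamma(t)=\sup_{|u-t|\le2\gamma}|w(u)-w(t)|\le c .
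\]
Otherwise it is at most $\|w_n\|_1+|w(t)|\le c\le c\gamma^{-2}(G_n(t)-t)^2$, because $\|w_n\|_1=\E|w(\widehat U_1)|\le c\|\rho\|_1$ by \eqref{mom2}. Since $\E[(G_n(t)-t)^2]\le1/n$, we obtain
\[
\E|R_n(t)|\le\omega_\gamma(t)+c\big(n^{1/2-r}+\gamma^{-2}n^{-1/2}\big).
\]
Thus $\E|R_n(t)|$ is bounded uniformly in $t$ and large $n$. Letting $n\to\infty$ and then $\gamma\downarrow0$, we see that it tends to $0$ for every $t\notin\{t_1,\dots,t_m\}$. Dominated convergence with respect to $|\dd g_a|$ proves \eqref{middle}.

\paragraph{\it Part 4: removing the truncation.}

If $h\in L_2$ has integral $0$, then $M_n(h)$ is asymptotically normal and has the constant second moment $\|h\|_2^2$. Hence $\E|M_n(h)|\to\sqrt{2/\pi}\,\|h\|_2$. By \eqref{middle} and \eqref{tail}, therefore,
\[
\sqrt{2/\pi}\,\|\psi_a-\psi_{a'}\|_2=\lim_{n\to\infty}\E|L_n(g_a-g_{a'})|\le\tau(a)+\tau(a').
\]
Consequently, when $a\downarrow0$, the functions $\psi_a$ converge in $L_2$ to some $\psi$ with integral $0$. Furthermore,
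\[
\limsup_{n\to\infty}\E|L_n(g)-M_n(\psi)|\le\tau(a)+\|\psi_a-\psi\|_2,
\]
and the right-hand side vanishes when $a\downarrow0$. Together with \eqref{split} and \eqref{resid}, this proves \eqref{linear}.

The summands in \eqref{linear} are independent and identically distributed. Since $\E[e_k\mid U_k]=0$, they have mean $0$ and variance $\sigma_1^2+\|\psi\|_2^2<\infty$. The classical central limit theorem gives the asserted asymptotic normality.

It remains to identify $\|\psi\|_2$. The measure $\dd g_a$ is the restriction of $\dd g$ to $(a,1-a]$ plus the point masses $g(a)$ at $a$ and $-g(1-a)$ at $1-a$. Since $\int_0^1\phi_s\phi_t\,\dd u=\min\{s,t\}-st$, the restriction contributes to $\psi_a$ a function of norm $\sigma_2(a)$, and the point masses contribute a function of norm at most $b(a)$. Hence
\[
\big|\,\|\psi_a\|_2-\sigma_2(a)\big|\le b(a),
\]
and $\sigma_2(a)\to\|\psi\|_2$ along every sequence $a\downarrow0$ with $b(a)\to0$. Such sequences exist because $\int_0^{1/2}b^2(a)a^{-1}\,\dd a\le2\|gw\|_2^2<\infty$. This proves Theorem~\ref{th-lin}, and with it Theorem~\ref{th-clt}. \qed

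\paragraph{Proof of Theorem~\ref{th-bdd}.}

We may assume $\eta\le1/2$. The function $w$ is bounded, so condition (ii) holds with $\rho=1$, and the first two terms in \eqref{int-cond} are then integrable. The third term was used only in \eqref{tail}, through Lemma~\ref{lem}(b), which we now improve.

Let $t\in\Theta_{\varepsilon/2}$, and keep the notation of the proof of the lemma. When $Z\le1/2$, the mean value theorem gives $|D_1|\le cq^{2\eta}(t)Z$. In all cases we have $|D_1|\le c|S-t|^\eta=cq^{2\eta}(t)Z^\eta$. Indeed, this follows by integrating $w'$ if $S$ and $t$ lie in the same component of $\Theta_\varepsilon$, and from $|S-t|\ge\varepsilon/2$ otherwise. Hence $|D_1|\le cq^{2\eta}(t)\min\{Z,Z^{1/2}\}$. Since
\[
\E_t[\min\{Z,Z^{1/2}\}]\le\min\big\{(x+x^2)^{1/2},(x+x^2)^{1/4}\big\}\le(2x)^{1/2},
\]
we get $n^{1/2}\E_t|D_1|\le cq^{2\eta-1}(t)$. Thus \eqref{tail} holds with $q^{2\eta-1}$ in place of $\rho/q$. Both $q^{2\eta-1}$ and $g$ belong to $L_2$, so $\tau(a)\to0$ again, and the rest of the proof is unchanged. \qed

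\paragraph{Proof of Theorem~\ref{th-counter}.}

We let $w$ and $g$ live on alternating intervals whose lengths match the fluctuations of the order statistics. Put $N_j=4^{2^j}$ for $j\ge0$. On $[1/4,1)$ set $w=g=0$. For $j\ge1$ and $t\in[1/N_j,1/N_{j-1}]$, write $y=\sqrt{N_jt}$ and set
\[
w(t)=\frac{(\max\{\sin\pi y,0\})^2}{y},\qquad
g(t)=\frac{(\min\{\sin\pi y,0\})^2}{t^{1/2}|\log t|^{2/3}} .
\]
On this interval $y$ runs between the integers $1$ and $N_j^{1/4}$, so $w$ and $g$ are continuously differentiable on $(0,1)$. We have $0\le w\le1$, $\int_0^1w\,\dd t>0$, $t|w'(t)|\le(1+\pi)/2$, and $g\in L_2$.

Let $Y=U$ be uniform on $(0,1)$ and $X=g(U)$, so that $v=0$. Then $\E[X^2]<\infty$, and conditions (i)--(iii) and bound \eqref{v-bound} hold with $\kappa_1=\kappa_2=0$. Since $wg=wg'=0$, we also have $\Pi_w=0$ and $\sigma^2=0$.

Now let $j$ be large, $N=N_j$, and $n=N-1$. Let $K$ be the set of integers $k\in[N^{1/4},N^{1/3}]$ with $\sin(\pi\sqrt k)\ge1/2$. For $k\in K$ we have $w(k/N)\ge1/(4\sqrt k)$. For every even $l\in[N^{1/8},N^{1/6}-1]$, the interval $[(l+1/6)^2,(l+5/6)^2]$ contains at least $l+1$ integers, all in $K$ and all below $(l+1)^2$. Summing over $l$, we obtain
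\[
H:=\sum_{k\in K}\frac1k\ge c\log N .
\]

The order statistic $U_{k:n}$ is distributed as $\Gamma_k/\Gamma_N$, where the $\Gamma_i$ are the partial sums of independent standard exponential variables. By the classical central limit theorem, $\sqrt{NU_{k:n}}-\sqrt k\stackrel{law}{\to}\mathcal N(0,1/4)$ when $j\to\infty$, for every choice of $k=k(j)\in K$. Hence there is $\beta>0$ such that, for all large $j$ and all $k\in K$, the event
\[
A_k=\Big\{\big|\sqrt{NU_{k:n}}-\sqrt k-1\big|\le1/12\Big\}
\]
has probability at least $\beta$. On $A_k$, the number $y=\sqrt{NU_{k:n}}$ satisfies $1\le y\le3\sqrt k\le N^{1/4}$ and $\sin\pi y\le-1/2+\pi/12<-1/5$. Thus $g(U_{k:n})\ge c(N/k)^{1/2}(\log N)^{-2/3}$ on $A_k$.

All the summands of $\widehat\Delta_w$ are non-negative, and so
\[
n^{1/2}\widehat\Delta_w=n^{-1/2}\sum_{k=1}^ng(U_{k:n})w(k/N)\ge c(\log N)^{1/3}Q,
\]
where $Q=H^{-1}\sum_{k\in K}\one_{A_k}/k$. Since $0\le Q\le1$ and $\E[Q]\ge\beta$, we have $\mathbf P(Q\ge\beta/2)\ge\beta/2$. Therefore $n^{1/2}(\widehat\Pi_w-\Pi_w)$ is not tight. \qed

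\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bhattacharya, P.K. (1974). Convergence of sample paths of normalized sums of induced order statistics. \textit{Annals of Statistics}, 2, 1034--1039.

Boos, D.D. (1979). A differential for $L$-statistics. \textit{Annals of Statistics}, 7, 955--959.

Chernoff, H. and Savage, I.R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \textit{Annals of Mathematical Statistics}, 29, 972--994.

Furman, E. and Zitikis, R. (2008). Weighted risk capital allocations. \textit{Insurance: Mathematics and Economics}, 43, 263--269.

Gribkova, N. and Zitikis, R. (2017). Weighted allocations, their concomitant-based estimators, and asymptotics. arXiv:1710.03305. (Our numbering and comments refer to this preprint.)

Guan, M. (2026). Denoised IPW: efficient covariate adjustment for rank-weighted average treatment effects in randomized experiments. arXiv:2612.35511.

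H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \textit{Annals of Mathematical Statistics}, 32, 506--523.

H\'ajek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. \textit{Annals of Mathematical Statistics}, 39, 325--346.

Ruymgaart, F.H., Shorack, G.R. and van Zwet, W.R. (1972). Asymptotic normality of nonparametric tests for independence. \textit{Annals of Mathematical Statistics}, 43, 1122--1135.

Shorack, G.R. (1972). Functions of order statistics. \textit{Annals of Mathematical Statistics}, 43, 412--427.

van Zwet, W.R. (1980). A strong law for linear functions of order statistics. \textit{Annals of Probability}, 8, 986--990.

Yadlowsky, S., Fleming, S., Shah, N., Brunskill, E. and Wager, S. (2021). Evaluating treatment prioritization rules via rank-weighted average treatment effects. arXiv:2111.07966.

Yang, S.S. (1981). Linear combination of concomitants of order statistics with application to testing and estimation. \textit{Annals of the Institute of Statistical Mathematics}, 33, 463--470.

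\endgroup

\end{document}
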